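# Measuring Influence in Twitter Ecosystems When Posts Are Undated: Logarithmic Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The counting process model of Xia, Mankad and Michailidis measures an account's influence by the effect of its accumulated activity on the rate at which its followers retweet and mention. Its estimation theory assumes a complete record of all actions. We determine what is lost when retweets and mentions are recorded exactly, but the original posts, at most $q$ per account and topic, are undated and may react to the conversation.

Consider a fixed network in which every account has a follower, bounded parameters, $\Gamma$ independent topics, and unknown baselines bounded below by a negative power of the activity. We prove that the minimax risk, for the interaction parameters and for the normalized influence measure, is of order $\min\{1,q/K\}$, where $K=\log\Gamma/\log\log\Gamma$. One undated post per account thus turns the rate $\Gamma^{-1/2}$ into $\log\log\Gamma/\log\Gamma$.

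The loss is not confined to worst-case parameters. With a known constant baseline, sublinear hazards and a matching condition on the network, no polynomial rate is attainable near any parameter outside finitely many hyperplanes. There the local minimax risk is $\exp\{-\Theta(K)\}$ if all interactions are excitatory, and $K^{-\Theta(1)}$ if all are inhibitory.

## 1. Introduction

Records of activity on social media are widely used to rank accounts by the amount of conversation they generate. Xia, Mankad and Michailidis (2014), henceforth XMM, gave this task a statistical formulation. An account can *post* original messages, and it can *respond* by retweeting or mentioning. The responses on each topic follow a Cox model (Andersen and Gill, 1982) whose covariates are the logarithms of the accumulated activity of the accounts followed. XMM establish consistency of the partial likelihood estimator, and of the resulting influence measure, as the number $\Gamma$ of topics grows.

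Because the covariates are running totals, one lost message corrupts all later covariate values of its author. Such losses are to be expected. In the XMM study of the US Senate, only the latest 3000 tweets of each account were accessible, and tweets were assigned to topics by thresholding a fitted topic model. A key question is therefore how far the theory extends to incomplete records.

In this paper we answer the question for a mild defect. Every response is recorded with its exact time. The number of posts is also recorded, and it is at most $q$ per account and topic. Only the times of the posts are lost. As in the partial likelihood approach, no model is imposed on the posts, so they may depend on the conversation so far.

Put $K=\log\Gamma/\log\log\Gamma$. Theorem 1 shows that, for bounded parameters and baselines satisfying a weak lower bound, the minimax risk is of order $\min\{1,q/K\}$ on every fixed network in which each account has a follower. Theorem 2 treats a known constant baseline and fixed $q$. Under a matching condition on the network and a sublinearity condition on the hazards, it excludes polynomial rates near almost every parameter. It also shows that excitation is much easier to measure than inhibition.

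The upper bound in Theorem 1 has a simple explanation. A hidden post changes $\log(M+1)$ by about $1/M$, and among $\Gamma$ topics there are many with activity $M$ of order $K$. The lower bound is less evident. A hidden count is an integer, it can only increase, and every response carries information about it. One might hope to filter it out. We construct posting rules under which two different parameters give exactly the same law to all conversations with fewer than a multiple of $K$ responses. Longer conversations are too rare to appear in the sample.

Section 2 describes the model, Section 3 gives two estimators, and Section 4 states the results. Section 5 discusses related work and limitations. The proofs are in the Appendix.

## 2. The model and the influence measure

Let $V=\{1,\dots,n\}$ be the set of accounts. Put $L_{ij}=1$ if $j$ follows $i$, in which case $(i,j)$ is called an edge, and $L_{ij}=0$ otherwise. In particular $L_{ii}=0$. The parameter $\Omega=(\alpha,\beta)\in\mathbb R^{2n}$ acts only through the matrix
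$$\theta_{ij}=L_{ij}(\alpha_i+\beta_j),$$
which we take as the target. We write $\|\theta\|=\max_{i,j}|\theta_{ij}|$. An edge is *excitatory* if $\theta_{ij}>0$ and *inhibitory* if $\theta_{ij}<0$.

Time runs over $[0,1]$. For topic $l$, let $N(t,l)$ and $A(t,l)$ be the vectors of response and post counts, with $N(0,l)=0$, and let $M=N+A$. Responses occur one at a time, and those of account $j$ have hazard
$$\lambda_{j,l}(t)=\lambda_{0,l}(t)\,r_j\big(M(t-,l)\big),\qquad r_j(x)=\prod_{i}(x_i+1)^{\theta_{ij}}. \tag{1}$$
The posts form an arbitrary nondecreasing process with values in $\{0,\dots,q\}^n$, adapted to the filtration in which (1) holds. Topics are independent but need not be identically distributed. If the responses to a topic explode, they are observed up to the explosion.

The data are the paths $N(\cdot,l)$ and the totals $A(1,l)$, for $1\le l\le\Gamma$. Fix $\rho>0$. We use two classes of laws, both of which allow all posting rules.

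* The class $\mathcal P(B,q)$ has $\|\theta\|\le B$ and arbitrary predictable baselines satisfying
$$\lambda_{0,l}(t)\ge\rho\prod_i\big(M_i(t-,l)+1\big)^{-B}. \tag{2}$$
It includes all deterministic baselines bounded below by $\rho$.
* The class $\mathcal P_0(U,q)$ has the known baseline $\lambda_{0,l}\equiv\rho$ and $\theta\in U$. Here $U$ is a closed ball in the linear space of matrices of the form $L_{ij}(\alpha_i+\beta_j)$.

### 2.1 The influence measure

At activity level $\bar M_i>0$, the XMM influence of account $i$ is
$$\Xi^{(i)}=\log\sum_jL_{ij}(\bar M_i+1)^{\theta_{ij}}.$$
The levels $\bar M_i$ may be constants or functions of the data. We measure the error of an estimate by the normalized loss
$$\max_i\ \frac{|\hat\Xi^{(i)}-\Xi^{(i)}|}{\log(\bar M_i+1)}. \tag{3}$$

## 3. Computation and inference

The partial likelihood cannot be evaluated without the times of the posts. The two estimators below do not use the posts at all, so they also apply when posts are missing. The small constants $c_1,c_2>0$ are chosen in the proofs. We write $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones.

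**Estimator 1.** Let $S_j(x)$ be the number of topics in which $N$ jumps from $x$ to $x+e_j$. Put $k=\lfloor c_1K\rfloor$, $x^0=(k-1)\mathbf 1$ and $x^i=x^0+ke_i$. On each edge set
$$\hat\theta_{ij}=\log_2\frac{S_j(x^i)\,S_i(x^0)}{S_i(x^i)\,S_j(x^0)}, \tag{4}$$
truncated to $[-B,B]$. Set $\hat\theta_{ij}=0$ off the edges, when one of the counts vanishes, and when $q>k$.

**Estimator 2.** This estimator is designed for $\mathcal P_0(U,q)$ with excitatory edges. Let $P_j$ be the set of accounts followed by $j$, and put $k_0=(q+1)^n$ and $m=\lfloor c_1K\rfloor$. Divide $(1/2,1]$ into $m$ equal bins, numbered $0,\dots,m-1$. For each edge $(i,j)$ proceed as follows.

1. For $a\in\{0,\dots,q\}^{P_j}$, extended by zeros, put $z_a(\theta)=\rho\,r_j(k_0e_i+a)$.
2. Say that a topic is in $\mathcal E_s$ if its responses up to time $1/2$ consist of exactly $k_0$ responses by $i$, and each of the bins $0,\dots,s-1$ contains exactly one response, made by $j$.
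3. Among the topics in $\mathcal E_s$, let $O_s$ be the number that have a response in bin $s$, the first of which is by $j$. Let $X_s$ be the total time these $\mathcal E_s$ topics spend in bin $s$ before any response occurs there. Put $\hat z_s=O_s/X_s$, with $0/0=0$.

Call $\theta'\in U$ *compatible* if, for every edge, at least $3m/4$ of the numbers $\hat z_s$ lie within $e^{-c_2m/2}$ of the set $\{z_a(\theta')\}_a$. The estimator is the lexicographically first compatible matrix, or the centre of $U$ if there is none.

## 4. Properties of the estimates and lower bounds

We use the following conditions.

**(A)** Every account has at least one follower.

**(B)** There is a map $\sigma:V\to V$ such that each $j$ follows $\sigma(j)$, and no account is the image of more than $q$ accounts.

**(C)** $\max_j\sum_i\max(\theta^0_{ij},0)<1$.

Condition (B) holds with $q=1$ if the network has a directed cycle through all accounts. It holds with $q=n-1$ whenever every account follows someone. Condition (C) says that the hazards grow sublinearly at the parameter $\theta^0$.

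**Theorem 1.** *Assume (A). There are constants $c,C,\Gamma_0>0$, depending only on $L$, $B$ and $\rho$, such that for all $\Gamma\ge\Gamma_0$ and all $q\ge1$,*
$$c\min\Big\{1,\frac{q\log\log\Gamma}{\log\Gamma}\Big\}\le\inf_{\hat\theta}\sup_{\mathcal P(B,q)}\mathbb E\|\hat\theta-\theta\|\le C\min\Big\{1,\frac{q\log\log\Gamma}{\log\Gamma}\Big\}.$$
*Estimator 1 attains the upper bound. The lower bound already holds in each of two submodels with identically distributed topics:*

*(a) all $\theta_{ij}\le0$, and the baseline is an unknown constant;*

*(b) all $\theta_{ij}\ge0$, and the baseline is an unknown function of $M(t-,l)$.*

In particular, uniformly consistent estimation over $\mathcal P(B,q)$ is possible if and only if $q=o(\log\Gamma/\log\log\Gamma)$. The next result shows that slow rates persist at typical parameters, even when the baseline is known.

**Theorem 2.** *Fix $q\ge1$ and assume (A) and (B). There is a finite union of hyperplanes in $\mathbb R^{2n}$ with the following property. Let $\Omega^0$ lie outside it, and let its matrix $\theta^0$ satisfy (C). For every sufficiently small ball $U$ centred at $\theta^0$, there are $c,C>0$ such that, for all large $\Gamma$, the risk*
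$$\mathcal R=\inf_{\hat\theta}\sup_{\mathcal P_0(U,q)}\mathbb E\|\hat\theta-\theta\|$$
*satisfies the following.*

*(i) Whatever the signs of the edges, $\mathcal R\ge e^{-CK}=\Gamma^{-C/\log\log\Gamma}$.*

*(ii) If all edges of $\theta^0$ are excitatory, then $e^{-CK}\le\mathcal R\le e^{-cK}$.*

*(iii) If all edges of $\theta^0$ are inhibitory, then $K^{-C}\le\mathcal R\le C/K$.*

*The lower bounds hold separately for the entry $\theta_{ij}$ on each edge.*

The difference between (ii) and (iii) arises because posts cannot be withdrawn. Under excitation, each response is evidence that a hidden post has been made, so a run of responses determines the hidden state exponentially fast. Under inhibition, each response is evidence that the post has not been made, and further posting restores the uncertainty.

**Proposition 1.** *Theorems 1 and 2 remain true for estimating the influence measure under the loss (3). The lower bounds of Theorem 2 hold separately for each account.*

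Indeed, the loss (3) of the plug-in estimate is at most $\|\hat\theta-\theta\|$. Every lower bound below compares two parameters that differ only in $\alpha$, and adding $\delta$ to $\alpha_i$ adds exactly $\delta$ to $\Xi^{(i)}/\log(\bar M_i+1)$.

Finally, we confirm that the slow rates are caused by the missing dates and not by the size of the class.

**Proposition 2.** *If $q$ is fixed and the times of the posts are observed, there is an estimator with $\|\hat\theta-\theta\|=O_P(\Gamma^{-1/2})$ uniformly over $\mathcal P(B,q)$.*

## 5. Discussion

Our aim was to find how far the consistency results of XMM extend beyond complete records. They survive the loss of boundedly many dates, with a different estimator, but the parametric rate does not. The lower bounds also apply to any coarser record, such as weekly counts. They are asymptotic, and we draw no conclusion about the published Senate rankings. Still, $K$ grows very slowly: it is about $3.8$ for the 2770 topics of that study and about $6.8$ for a billion topics.

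Work on incomplete event data has mostly specified how the data are corrupted. Mark, Raskutti and Willett (2018) and Deutsch and Ross (2020) treat randomly missing events. Cheysson and Lang (2022) obtain parametric rates for stationary linear Hawkes processes from binned counts, and Bonnet et al. (2024) study identifiability under added Poisson noise. For the Cox model, the hazard induced by a mismeasured covariate goes back to Prentice (1982), and it is the quantity that our constructions control.

Closest in spirit is Bonhomme, Dano and Graham (2023). They show that unrestricted feedback to an observed covariate, together with unobserved heterogeneity, typically destroys point identification in binary panels of fixed length. Here the feedback acts on a hidden monotone count and the number of events is unbounded. Identification survives through rare long topics, an instance of identification at infinity (Chamberlain, 1986; Khan and Tamer, 2010). We know of no earlier minimax rates for this problem, or of an earlier separation between excitation and inhibition of this kind.

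Our lower bounds use posts that react to the conversation, and we make no claim about the smaller model in which posts are independent of past responses. We have also not determined the exponent of $K$ in Theorem 2(iii), or the local rate when the edges have mixed signs.

## Appendix: Proofs

We drop the topic index when possible and write $|x|$ for the sum of the coordinates of $x$. The constants $c,C$ may change from line to line, and $\Gamma$ is always large.

We use two classical facts about $\mathcal H=\{0,1\}^n$ with the coordinatewise order.

* **Harris (1960).** Under a product measure, two nondecreasing functions have nonnegative covariance.
* **Strassen (1965).** If two measures of equal mass satisfy $\mu(F)\le\nu(F)$ for every increasing set $F$, they have a coupling supported on $\{\xi\le\xi'\}$.

### A.1 Prescribing the law of the responses

Fix an integer $m\ge2$. The posts will be $A=a(\xi)$, where $a$ is a nondecreasing map and $\xi(t)\in\mathcal H$ is a nondecreasing hidden process. When $N=x$, account $j$ has a positive hazard $\lambda_j(x,\xi)$. Put $R=\sum_j\lambda_j$.

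For $t\in[0,1]$ and $|x|<m$, let $\pi(t,x)$ be a probability vector on $\mathcal H$ that is continuously differentiable in $t$. Write $\pi[f]$ for the integral of $f$, and put
$$h_j(t,x)=\pi(t,x)[\lambda_j(x,\cdot)],\qquad \pi^j(t,x)=\pi(t,x)\,\lambda_j(x,\cdot)/h_j(t,x).$$
For an increasing set $F\ne\emptyset,\mathcal H$, define
$$J=\pi(t,x+e_j)(F)-\pi^j(t,x)(F)\qquad(|x|<m-1),$$
$$D=\partial_t\pi(t,x)(F)+\operatorname{Cov}_{\pi(t,x)}\big(1_F,R(x,\cdot)\big).$$
Call $(\lambda,\pi)$ *admissible* if all entries of $\pi$ are positive and all the numbers $J$ and $D$ are nonnegative. Its *margin* is the infimum of all these entries and numbers.

The next lemma combines Strassen's theorem with the intertwining argument of Rogers and Pitman (1981).

**Lemma 1.** *If $(\lambda,\pi)$ is admissible, there is a posting rule with $A(1)=q\mathbf 1$ under which a response path $x(\cdot)$ with events $(t_s,j_s)$, fewer than $m$ in number, has density*
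$$\prod_sh_{j_s}\big(t_s,x(t_s-)\big)\,\exp\Big\{-\int_0^1\sum_jh_j(t,x(t))\,dt\Big\}. \tag{5}$$

*Proof.* Since $J\ge0$, there is a Markov kernel $Q_j(t,x)$ that moves only upwards and satisfies $\pi^j(t,x)Q_j(t,x)=\pi(t,x+e_j)$.

Put $H=\sum_jh_j$ and $\mu=\partial_t\pi+\pi\,(R-H)$. This signed measure has total mass zero, and $\mu(F)=D\ge0$. Coupling its negative and positive parts gives
$$\mu=\sum_{\xi<\xi'}w(\xi,\xi')(\delta_{\xi'}-\delta_\xi),\qquad w\ge0,\quad \sum w\le\|\mu\|_1.$$
The rates $w(\xi,\xi')/\pi(\xi)$ define a bounded generator $G(t,x)$, with only upward jumps, such that $\pi G=\mu$. Choosing the couplings of least Euclidean norm makes $Q_j$ and $G$ measurable in $t$.

Draw $\xi(0)$ from $\pi(0,0)$. Between responses, let $\xi$ evolve with generator $G(t,N(t))$. At a response by $j$ at time $t$, apply $Q_j(t,N(t-))$. Freeze $\xi$ at the $m$-th response, and publish all remaining posts at time $1$.

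Let $\phi(t,\xi)$ be the joint density of the given response path on $[0,t]$ and of $\xi(t)=\xi$. Between responses, $\partial_t\phi=\phi G-\phi R$. At a response by $j$, $\phi$ is replaced by $(\phi\lambda_j)Q_j$. Let $g(t)$ be the expression (5) for the interval $[0,t]$. Then $g(t)\pi(t,x(t))$ has the same initial value and satisfies the same equations, because
$$\partial_t(g\pi)=g(\partial_t\pi-H\pi)=g(\pi G-\pi R),\qquad (g\pi\lambda_j)Q_j=gh_j\,\pi(t,x+e_j).$$
Hence it equals $\phi$. Summing over $\xi$ gives (5). ∎

We apply the lemma through the usual two-point argument. Suppose that two admissible pairs have the same functions $h_j$, and that one of them satisfies $R\le Cm^\gamma$ for $|x|<m$, where $0\le\gamma<1$. Take
$$m=\lceil2K/(1-\gamma)\rceil. \tag{6}$$
The two laws of one topic's data agree on $\{|N(1)|<m\}$. By comparison with a Poisson process, the complement has probability at most $(Cm^\gamma)^m/m!=\Gamma^{-2+o(1)}$. The total variation distance between the laws of $\Gamma$ topics is therefore at most $\Gamma^{-1+o(1)}\le1/2$. Consequently:

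(T) *If the target differs by $\delta$ between the two models, every estimator has risk at least $\delta/4$ in one of them.*

These rules allow a post to coincide with a response or with another post. Ties can be removed by shifting the posts by arbitrarily small amounts. Since the hazards are bounded before the $m$-th response, this changes the laws up to that response arbitrarily little in total variation.

Write $\nabla_vf$ for the increment of $f$ when $\xi_v$ changes from $0$ to $1$.

**Lemma 2.** *Let $\pi(t,x)$ be a product of Bernoulli laws with means in $[\epsilon,1-\epsilon]$ and log odds $\ell_v(t,x)$. Suppose that for some $s\in[0,1]$ and all $t,x,v,j$,*
$$\partial_t\ell_v(t,x)+\min_\xi\nabla_vR(x,\xi)\ge s, \tag{7}$$
$$\ell_v(t,x+e_j)-\ell_v(t,x)\ge s+\max_\xi\nabla_v\log\lambda_j(x,\xi), \tag{8}$$
*where (8) is required for $|x|<m-1$. Then $(\lambda,\pi)$ is admissible, with margin at least $s(\epsilon/e)^{n+1}$.*

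*Proof.* For any product law with means $p_v\in[\epsilon',1-\epsilon']$,
$$\operatorname{Cov}(1_F,|\xi|)=\sum_vp_v(1-p_v)\,\mathbb P(\nabla_v1_F=1)\ge(\epsilon')^{n+1}, \tag{9}$$
because $F$ is neither empty nor all of $\mathcal H$.

We have $D=\operatorname{Cov}(1_F,\sum_v\xi_v\partial_t\ell_v+R)$. By (7), the second argument minus $s|\xi|$ is nondecreasing. Harris's inequality and (9) give $D\ge s\epsilon^{n+1}$.

For $0\le u\le s$, let $\pi_u$ be the product law with log odds $\ell_v(t,x+e_j)-u$. Its means lie in $[\epsilon/e,1-\epsilon]$. By (8), the density of $\pi^j(t,x)$ with respect to $\pi_s$ is nonincreasing, so Harris's inequality gives $\pi^j(t,x)(F)\le\pi_s(F)$. Thus
$$J\ge\pi_0(F)-\pi_s(F)=\int_0^s\operatorname{Cov}_{\pi_u}(1_F,|\xi|)\,du\ge s(\epsilon/e)^{n+1}.$$
Finally, every entry of $\pi$ is at least $\epsilon^n$. ∎

### A.2 Proof of the lower bound in Theorem 1

The classes increase with $q$, so we may assume $q\le K$. Take $m=\lceil2K\rceil$ and $Y=2m$.

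**Step 1: the two models.** For $b_i\in(0,B]$, consider the hazards
$$\lambda_j=\rho\prod_i(M_i+1)^{-b_iW_{ij}}. \tag{10}$$
In case (a), take $W=L$. Then (10) is model (1) with $\alpha_i=-b_i$, $\beta=0$ and constant baseline. In case (b), take $W_{ij}=1-L_{ij}$ for all $i,j$. Then (10) is model (1) with $\alpha_i=b_i$, $\beta=0$ and baseline $\rho\prod_i(M_i+1)^{-b_i}$. Both baselines satisfy (2), and they still do if their factor $\rho$ is increased.

The system $W^\top u=\chi\mathbf 1$ has $n$ homogeneous equations in $n+1$ unknowns. Hence it has a solution with $\max_i|u_i|=1$ and $\chi\ge0$. Put
$$b=B/2,\qquad w=\lceil q/2\rceil,\qquad \delta=\eta w/Y,$$
where $\eta\le\min(1/2,b/2)$ is a small constant chosen below. The first model is (10) with all $b_i=b$. The second has exponents $b_i'=b+\delta u_i$, and $\rho$ is replaced by $\rho'=\rho Y^{\delta\chi}\ge\rho$. By (A), their matrices satisfy $\|\theta-\theta'\|=\delta\ge cq/K$.

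In both models take $a_i(\xi)=\lfloor q/2\rfloor+w\xi_i$. Then $M_i+1=y_i+w\xi_i$, where $y_i=x_i+\lfloor q/2\rfloor+1$ lies in $[w,Y]$ for $|x|<m$. For every $y\in[w,Y]$,
$$|\delta\log(y/Y)|\le\eta\,(w/Y)\log(Y/w)\le\eta. \tag{11}$$
Using $W^\top u=\chi\mathbf 1$, we obtain
$$\lambda_j'\le\rho\prod_i\big[y_i^{-b}(y_i/Y)^{-\delta u_i}\big]^{W_{ij}}\le\rho e^n.$$
So the total hazard is at most $\tau=n\rho e^n$ in both models. All hazards are nonincreasing in $\xi$.

**Step 2: matching the observed hazards.** Put $d_b(y)=1-(1+w/y)^{-b}$. If $\xi_i$ is Bernoulli with mean $p$, then $\mathbb E(y+w\xi_i)^{-b}=y^{-b}(1-p\,d_b(y))$. Write $\Delta=\delta u_i$ and $z=y/Y$, and define
$$f_i(y)=\frac{1-z^\Delta}{d_{b_i'}(y)},\qquad g_i(y)=z^\Delta\frac{d_b(y)}{d_{b_i'}(y)}.$$
For $p'=f_i(y)+g_i(y)p$, we then have
$$y^{-b_i'}\big(1-p'd_{b_i'}(y)\big)=Y^{-\delta u_i}\,y^{-b}\big(1-p\,d_b(y)\big).$$
Therefore product families with means related by $p_i'=f_i(y_i)+g_i(y_i)p_i$ satisfy
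$$h_j'=(\rho'/\rho)\,Y^{-\delta(W^\top u)_j}h_j=h_j.$$

**Step 3: a variation bound.** Let $\|f\|_*$ be the supremum of $|f|$ on $[w,Y]$ plus the total variation of $f$ there. This norm is submultiplicative. We claim that
$$\|f_i\|_*+\|g_i-1\|_*\le C\eta, \tag{12}$$
where $C$ depends only on $b$.

The function $\psi_{b'}(s)=\{1-(1+s)^{-b'}\}/s$ extends to a smooth positive function of $(b',s)\in[b/2,2b]\times[0,1]$, and
$$f_i=\frac Yw\cdot\frac{z-z^{1+\Delta}}{\psi_{b_i'}(w/y)},\qquad g_i=z^\Delta\,\frac{\psi_b(w/y)}{\psi_{b_i'}(w/y)}.$$
Since $w/y$ is monotone with values in $(0,1]$, we have
$$\|1/\psi_{b_i'}(w/y)\|_*\le C,\qquad \|\psi_b(w/y)/\psi_{b_i'}(w/y)-1\|_*\le C\delta.$$
The function $z^\Delta$ is monotone, so (11) gives $\|z^\Delta-1\|_*\le C\eta$. Finally, $z-z^{1+\Delta}$ is concave or convex on $[0,1]$ and vanishes at both ends. Its modulus is at most $|\Delta|\sqrt z\,|\log z|\le\delta$. Its norm is thus at most $3\delta=3\eta w/Y$. This proves (12).

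**Step 4: admissibility.** Let $v_i(y)$ be the sum of the total variations of $f_i$ and $g_i$ on $[w,y]$. Put $\bar p(t)=(1+e^{-(\tau+1)t})^{-1}$ and
$$p_i(t,x)=\bar p(t)+2v_i(y_i),\qquad p_i'(t,x)=f_i(y_i)+g_i(y_i)\,p_i(t,x).$$
By (12), both functions and their time derivatives are within $C\eta$ of $\bar p$ and its derivative. Choose $\eta$, depending only on $b$ and $\tau$, so small that:

* both means stay in a compact subinterval of $(0,1)$;
* both log odds have time derivative at least $\tau$;
* $g_i\ge1/2$.

Since $\nabla_vR\ge-\tau$, condition (7) holds with $s=0$ in both models.

The mean $p_i$ is nondecreasing in $x$. When $y_i$ increases by one, let $\kappa$ be the increment of $v_i$. The increments of $f_i$ and $g_i$ have moduli summing to at most $\kappa$. Hence the increment of $p_i'$ is at least $-\kappa+2\kappa\min g_i\ge0$. As the hazards are nonincreasing in $\xi$, condition (8) also holds with $s=0$.

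By Lemma 2 both pairs are admissible. Statement (T), with $\gamma=0$, gives the lower bound $\delta/4\ge cq/K$. ∎

### A.3 Proofs of the upper bound in Theorem 1 and of Proposition 2

We first record a path estimate. Consider a lattice path with $s$ steps starting at $0$. Suppose that at each of its states the total hazard is at least $\underline\lambda$, and that the account prescribed for the next step has a share at least $\underline p$ of it. The first $s$ responses then follow the path, and occur by time $T$, with probability at least
$$\{\underline p\,(1-e^{-\underline\lambda T/s})\}^s. \tag{13}$$
Indeed, allow time $T/s$ for each step. Given the past, a response occurs in that time with probability at least $1-e^{-\underline\lambda T/s}$. By the compensator formula, at least a fraction $\underline p$ of this probability belongs to the prescribed account.

**Upper bound in Theorem 1.** If $q>k$, the risk of $\hat\theta=0$ is at most $B$, which suffices. Assume $q\le k$, and let $x\in\{x^0,\dots,x^n\}$. The compensator formula gives
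$$\mathbb ES_j(x)=\sum_l\mathbb E\int_0^11\{N(t-,l)=x\}\,\lambda_{0,l}(t)\,r_j\big(x+A(t-,l)\big)\,dt.$$
Every $x_v+1$ is at least $k$, so $|\log r_j(x+a)-\log r_j(x)|\le nBq/k$ for all $a\in\{0,\dots,q\}^n$. Thus $\mathbb ES_j(x)=T(x)r_j(x)e^{O(q/k)}$, where $T(x)$ does not depend on $j$. Since $\theta_{ii}=0$,
$$\frac{r_j(x^i)\,r_i(x^0)}{r_i(x^i)\,r_j(x^0)}=2^{\theta_{ij}}.$$
So (4), with the counts replaced by their means, equals $\theta_{ij}+O(q/k)$.

A path through $x$ to $x+e_j$ has at most $(n+1)k$ steps, and $M_v+1\le4k$ along it. By (2), we may take $\underline\lambda=\underline p=k^{-C}$ in (13). Hence $\mathbb ES_j(x)\ge\Gamma k^{-Ck}$. As $k\log k\le c_1\log\Gamma$, this is at least $\Gamma^{1/2}$ for small $c_1$.

Each count is a sum of independent indicators. By Chebyshev's inequality, all the counts in (4) have relative error at most $1/k$, except with probability $Ck^2\Gamma^{-1/2}$. The risk is therefore at most $Cq/k+Ck^2\Gamma^{-1/2}\le Cq/K$. ∎

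We shall use the following inequality twice. For $P\subseteq V$, $d\in\mathbb R^P$ and any vectors $a^i\in\{0,\dots,q\}^P$,
$$\max_{i\in P}\Big|\sum_{v\in P}d_v\log\big(k_01\{v=i\}+a^i_v+1\big)\Big|\ge\log(q+1)\max_v|d_v|. \tag{14}$$
To see this, choose $i$ with $|d_i|$ maximal and use $\log(k_0+1)\ge n\log(q+1)$.

**Proof of Proposition 2.** Let $S_j(i,a)$ count the topics in which $N$ jumps from $k_0e_i$ to $k_0e_i+e_j$ while $A(t-)=a$. Its mean is exactly $T(i,a)\,r_j(k_0e_i+a)$, where $T(i,a)$ does not depend on $j$. By (13), $\sum_a\mathbb ES_1(i,a)\ge c\Gamma$. Each of these finitely many counts is within $O_P(\Gamma^{1/2})$ of its mean.

Choose $a^i$ to maximize $S_1(i,a)$. Then $T(i,a^i)\ge c\Gamma$ with probability tending to one, and
$$\log\frac{S_j(i,a^i)}{S_1(i,a^i)}=\sum_v(\theta_{vj}-\theta_{v1})\log\big(k_01\{v=i\}+a^i_v+1\big)+O_P(\Gamma^{-1/2}).$$
By (14), solving these equations estimates all differences $\theta_{vj}-\theta_{v1}$ at rate $\Gamma^{-1/2}$. These differences determine $\theta$, because $\theta_{vv}=0$. All bounds are uniform over the class. ∎

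### A.4 Proof of the lower bounds in Theorem 2

Exclude the hyperplanes $\beta_j=\beta_{j'}$ for $j\ne j'$, and $\alpha_i+\beta_j=0$ for edges $(i,j)$. Let the switch $\xi_v$ represent one post by $\sigma(v)$. Thus $a_i(\xi)=\sum_{v:\sigma(v)=i}\xi_v$, which is at most $q$ by (B). Let $\lambda_j(x,\xi)=\rho\,r_j(x+a(\xi))$, evaluated at $\theta^0$.

**Lemma 3.** *For every $x$ and $j$ there is a signed measure $\nu_j(x)$ on $\mathcal H$, of total mass zero, such that*
$$\nu_j(x)[\lambda_{j'}(x,\cdot)]=1\{j'=j\}\ \text{ for all }j',\qquad \|\nu_j(x)\|_1\le C(1+|x|)^C.$$

*Proof.* Fix $j$ and an account $i$, and let $k_i=|\sigma^{-1}(i)|$. List the following $k_i+1$ exponents:

* the exponent $\theta^0_{ij}$;
* the exponent $\theta^0_{iv}$ for each $v\in\sigma^{-1}(i)$ other than $j$;
* the exponent $0$, if $\sigma(j)=i$.

They are distinct by our exclusions. Consider the square matrix with entries $(y+a)^\vartheta$, where $a=0,\dots,k_i$ and $\vartheta$ runs through the list. It is nonsingular for $y\ge1$, since a nontrivial combination of $k_i+1$ distinct real powers has at most $k_i$ positive zeros.

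Its determinant is a power of $y$ times $\varphi(1/y)$, where $\varphi$ is analytic near $[0,1]$ and has no zero in $(0,1]$. Hence the determinant has modulus at least $cy^{-C}$. Take $y=x_i+1$. Cramer's rule gives a signed measure $\mu_i$ on $\{0,\dots,k_i\}$, with norm at most $Cy^C$, that integrates $(y+a)^{\theta^0_{ij}}$ to one and the other listed powers to zero.

The product of the $\mu_i$ integrates $r_j(x+a)$ to one. For $j'\ne j$, it annihilates $r_{j'}(x+a)$ through the factor $i=\sigma(j')$. It annihilates constants through the factor $i=\sigma(j)$. Transfer this measure to $\mathcal H$ by choosing one preimage of each $a$, and divide by $\rho$. ∎

Let $\gamma$ be the maximum in (C), and choose $m$ by (6). Then $R\le Cm^\gamma\le m$ for $|x|<m$. Let $\pi$ be the product family with log odds
$$\ell_v(t,x)=\tau t+\zeta|x|.$$
We choose $\tau$ and $\zeta$ in two ways.

* **Arbitrary signs.** Take $\tau=m+1$ and $\zeta=1+\|\theta^0\|\log2$. Lemma 2 applies with $s=1$ and $\epsilon=e^{-Cm}$. The margin is at least $e^{-Cm}$.
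* **Inhibitory edges.** Here $R\le n\rho$ and $\nabla_v\log\lambda_j\le0$. Take $\tau=n\rho+1$ and $\zeta=1/m$. Lemma 2 applies with $s=1/m$ and constant $\epsilon$. The margin is at least $c/m$.

Fix any account $i$. Obtain $\theta'$ by adding $\delta\in(0,1]$ to $\alpha_i^0$, and let $\lambda'$ be the corresponding hazards. Define
$$\tilde\pi(t,x)=\pi(t,x)+\sum_j\pi(t,x)[\lambda_j'-\lambda_j]\;\nu_j(x).$$
By Lemma 3, $\tilde\pi$ has total mass one and $\tilde\pi[\lambda_j]=\pi[\lambda_j']$ for all $j$. So the pairs $(\lambda,\tilde\pi)$ and $(\lambda',\pi)$ have the same functions $h_j$.

For $|x|<m$, all hazards lie in $[m^{-C},m^C]$, and $|\lambda_j'-\lambda_j|\le\delta m^C$. Moreover $\|\partial_t\pi\|_1\le m^C$. Lemma 3 therefore gives
$$\|\tilde\pi-\pi\|_1+\|\partial_t\tilde\pi-\partial_t\pi\|_1\le\delta m^C.$$
The denominators $h_j$ in the definition of $J$ are at least $m^{-C}$. It follows that in passing from $(\lambda,\pi)$ to either new pair, each entry of the probability vector and each number $J$ and $D$ changes by at most $\delta m^{C'}$, for a constant $C'$.

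Take $\delta$ to be $m^{-C'}/2$ times the lower bound on the margin. Both new pairs are then admissible, and $\theta'\in U$ for large $\Gamma$. We have $\delta\ge e^{-CK}$ for arbitrary signs and $\delta\ge K^{-C}$ for inhibitory edges. The entry $\theta_{ij}$ changes by $\delta$ on every edge $(i,j)$ leaving $i$, and $i$ was arbitrary. Statement (T) gives all the lower bounds. ∎

### A.5 Proof of the upper bounds in Theorem 2

The upper bound in (iii) follows from Theorem 1, since $\mathcal P_0(U,q)\subseteq\mathcal P(B,q)$ for large $B$. It remains to analyse Estimator 2 in case (ii).

For an edge $(i,j)$ and $a\ne a'$, the difference $\log z_a-\log z_{a'}$ is a nonzero linear form in $\Omega$. Exclude the finitely many hyperplanes on which one of these forms vanishes. Choose $U$ so small that all edges are excitatory on $U$ and all column sums are at most some $\gamma<1$. Require also that, for each edge, the compact sets $z_a(U)$ are pairwise disjoint. There is then $\Lambda>1$ such that points of different sets differ by a factor of at least $\Lambda$.

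**Step 1: most bins see a single hazard value.** Fix an edge $(i,j)$ and the true $\theta\in U$. Put $Z(t)=\rho\,r_j(k_0e_i+A(t-))$. This process is nondecreasing and takes values in $\{z_a(\theta)\}_a$. Because $\theta_{jj}=0$, it is the hazard of $j$ whenever $N$ is of the form $k_0e_i+se_j$.

At such states, with $s\le m$, the total hazard is at most $Cm^\gamma$. The conditional probability of no response during a further time $1/m$ is thus at least $\omega=\exp(-Cm^{\gamma-1})$, which tends to one.

Let $\mu_s(z)$ be the expected part of $X_s$ during which $Z(t)=z$. Then
$$\mathbb EX_s=\sum_z\mu_s(z),\qquad \mathbb EO_s=\sum_zz\,\mu_s(z).$$
For a value $z^*$ other than the largest, let $\mu_s^+$ and $\mu_s^-$ be the sums of $\mu_s(z)$ over $z>z^*$ and over $z\le z^*$. We claim that, for $s\le m-2$,
$$\mu_{s+1}^+\ge\frac{\omega\Lambda z^*}{2m}\,\mu_s^+,\qquad \mu_{s+1}^-\le\frac{z^*}{2m}\,\mu_s^-. \tag{15}$$

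For the first inequality, consider the topics counted by $O_s$ whose response occurs when $Z>z^*$. Their expected number is at least $\Lambda z^*\mu_s^+$. With conditional probability at least $\omega$, such a topic has no further response before the end of bin $s+1$. It then belongs to $\mathcal E_{s+1}$ and, since $Z$ is nondecreasing, contributes the whole bin length $1/(2m)$ to $\mu_{s+1}^+$.

For the second inequality, a topic contributes at most $1/(2m)$ to $\mu_{s+1}^-$. It contributes only if its response in bin $s$ occurred when $Z\le z^*$. The expected number of such topics is at most $z^*\mu_s^-$. This proves (15).

By (15), the odds $o_s=\mu_s^+/\mu_s^-\in[0,\infty]$ satisfy $o_{s+1}\ge\sqrt\Lambda\,o_s$ for large $m$. They therefore lie in $[e^{-c_2m},e^{c_2m}]$ for at most $1+4c_2m/\log\Lambda$ indices $s$. There are at most $(q+1)^n$ thresholds $z^*$. So for small $c_2$, at least $3m/4$ indices have all their odds outside that interval.

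For each such index, one value $z_a(\theta)$ carries all but a fraction $2e^{-c_2m}$ of the mass of $\mu_s$. Consequently,
$$\big|\mathbb EO_s/\mathbb EX_s-z_a(\theta)\big|\le Ce^{-c_2m}. \tag{16}$$

**Step 2: sampling error.** By (13) and the boundedness of the hazards up to the state $k_0e_i$, each topic is in $\mathcal E_0$ with probability at least $c$. Since $Z\ge\rho$, we also have $\mathbb P(\mathcal E_{s+1}\mid\mathcal E_s)\ge\rho\omega^2/(2m)$. A topic in $\mathcal E_s$ contributes at least $\omega/(2m)$ to $X_s$ in expectation. Hence, for small $c_1$, both $\mathbb EX_s$ and $\mathbb EO_s$ are at least $\Gamma(c/m)^{m+1}\ge\Gamma^{1/2}$.

Both statistics are sums of independent variables in $[0,1]$. By Chebyshev's inequality, their relative errors are at most $\Gamma^{-1/8}$ for all edges and all $s$, except with probability $Cm\Gamma^{-1/4}$. As $\Gamma^{-1/8}\le e^{-c_2m}$ for large $\Gamma$, inequality (16) shows that the true $\theta$ is compatible outside this exceptional event.

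**Step 3: compatible matrices are close.** Suppose $\theta$ and $\hat\theta$ are both compatible. For each edge $(i,j)$, their two sets of at least $3m/4$ indices intersect. Hence $|z_a(\theta)-z_{a'}(\hat\theta)|\le2e^{-c_2m/2}$ for some $a,a'$. The sets $z_a(U)$ are separated, so $a=a'$ for large $\Gamma$. Taking logarithms gives
$$\Big|\sum_{v\in P_j}(\hat\theta_{vj}-\theta_{vj})\log\big(k_01\{v=i\}+a_v+1\big)\Big|\le Ce^{-c_2m/2}.$$
This holds for every $j$ and every $i\in P_j$, with $a$ depending on the edge. By (14), $\|\hat\theta-\theta\|\le Ce^{-c_2m/2}$.

The risk is therefore at most $Ce^{-c_2m/2}+Cm\Gamma^{-1/4}\le e^{-cK}$, uniformly over $\mathcal P_0(U,q)$. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10, 1100–1120.

Bonhomme, S., Dano, K. and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

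Bonnet, A., Cheysson, F., Martinez Herrera, M. and Sangnier, M. (2024). Spectral analysis for noisy Hawkes processes inference. arXiv:2405.12581.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

Cheysson, F. and Lang, G. (2022). Spectral estimation of Hawkes processes from count data. *Annals of Statistics* 50; arXiv:2003.04314.

Deutsch, I. and Ross, G. J. (2020). ABC learning of Hawkes processes with missing or noisy event times. arXiv:2006.09015.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 13–20.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Mark, B., Raskutti, G. and Willett, R. (2018). Estimating network structure from incomplete event data. arXiv:1811.02979.

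Prentice, R. L. (1982). Covariate measurement errors and parameter estimation in a failure time regression model. *Biometrika* 69, 331–342.

Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. *Annals of Probability* 9, 573–582.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 423–439.

Xia, D., Mankad, S. and Michailidis, G. (2014). Measuring influence in Twitter ecosystems using a counting process modeling framework. arXiv:1411.3776.
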